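# Control Barrier Functions for Collision Avoidance between Convex Regions without Strong Convexity or Exact KKT Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study collision avoidance between control-affine robots whose safe regions are state-dependent convex sets. Thirugnanam, Zeng, and Sreenath proved that a feasible control barrier function quadratic program (CBF-QP) keeps all Filippov solutions safe under three hypotheses: one region is strongly convex, both satisfy the linear independence constraint qualification (LICQ), and the KKT solution of the distance problem is known exactly. We remove all three. An inexact KKT solution is carried as a controller state, and one convex program selects its velocity together with the input. For compact regions with $C^2$ convex constraints and a Slater point, every locally bounded feasible feedback keeps the squared Euclidean distance above $e^{-\alpha t}$ times its initially certified value. We also characterize feasibility for regions that satisfy LICQ or move rigidly. For these regions, a suitable form of the program is feasible at every rate $\alpha>\alpha_0$ if and only if open-loop inputs achieve every such rate. This form has finitely many linear or conic constraints for strongly convex pairs, polytopes, and rigid convex bodies, and is semi-infinite otherwise.

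## 1. Introduction

The minimum distance is a natural control barrier function (CBF) for collision avoidance, because it is positive exactly at the collision-free states. However, it is the value of an optimization problem, which causes two difficulties. The distance can have kinks when flat parts of the two regions become parallel. Also, its gradient depends on a KKT solution that a real-time controller knows only approximately. Either difficulty can make the standard CBF-QP collide in finite time (Section 6.1).

In this work, we impose the CBF constraint on a dual lower bound for the distance and let the controller steer the dual variables. The regions are not enlarged and the distance is not smoothed. We show that this is safe for general convex regions, and we identify broad conditions under which it loses no strictly safe input.

### 1.1. Related work and contributions

#### 1.1.1. CBFs based on the minimum distance

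Our starting point is the theorem "CBF-QP for strongly convex pairs" in [1, §5]. That paper also propagates KKT solutions with an ODE. Its safety theorem does not cover the resulting errors, which reach 8.7% for the multipliers in one of its simulations.

For rigid bodies, [3] requires only that one body be strictly convex, and leaves other shapes and higher relative degree to future work. Nonsmooth CBFs for polytopes appear in [2, 4]. A separate line of work replaces the Euclidean distance by a differentiable surrogate [5, 6, 7, 8].

#### 1.1.2. Dual variables in the safety filter

Two earlier ideas are closest to our construction. In [2], the derivatives of the exact optimal multipliers for two polytopes are decision variables of the QP. The first arXiv version of [1] takes a related dual approach. In [9, 10], a hyperplane separating two ellipsoids is a controlled auxiliary state. We also use Wolfe's dual bound [11], the need to constrain almost-active pieces of a nonsmooth barrier [12], and the treatment of a decay rate as a decision variable [13].

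Our *first main contribution* is a safety theorem for all compact state-dependent regions with $C^2$ convex constraints and a Slater point. It requires neither strong convexity, LICQ, nor exact KKT solutions, and it has a sample-and-hold version.

#### 1.1.3. Feasibility of the safety filter

A lower bound is useful only if the constraint placed on it can be met. In [1], feasibility is a hypothesis.

Our *second main contribution* is to compute the best rate that the dual variables can certify, including at inexact values. For regions that satisfy LICQ or move rigidly, and for a suitable form of the program, feasibility then becomes equivalent to a condition that every controller needs, up to an arbitrarily small increase in the rate. The directional derivative formula recovered along the way is classical and goes back to Gol'shtein; see [14, §4.3].

### 1.2. Notation

Superscripts $i,j$ label robots. We write $D_x$ for a Jacobian, $\mathcal K^*$ for the dual of a cone $\mathcal K$, and $h'(x;v)$ for a one-sided directional derivative. Unmarked norms are Euclidean.

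### 1.3. Paper structure

Section 2 sets up the problem, and Section 3 recalls standard tools. Section 4 develops the lower bound, and Section 5 states the main theorems. Section 6 gives examples, and Section 7 concludes. The longer proofs are in the appendices.

## 2. Problem description and outline of main results

### 2.1. Problem description

Consider Robots $i$ and $j$ with joint state $x=(x^i,x^j)$ in an open set $\mathcal X$ and dynamics

$$\dot x=f(x)+g(x)u,\qquad u\in\mathcal U. \tag{1}$$

Here $f,g$ are continuous, and $\mathcal U$ is nonempty, compact, and convex. The safe region of Robot $i$ is

$$\mathcal C^i(x^i)=\{z^i\in\mathbb R^l: A^i(x^i,z^i)\in-\mathcal K^i\}, \tag{2}$$

where $\mathcal K^i\subset\mathbb R^{r^i}$ is a closed convex cone. The nonnegative orthant gives the usual inequalities $A^i_k\le0$.

**Definition 2.1 (Convex map).** A map of the form (2) is a *convex map* if:

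1. $A^i$ is $C^2$, and $\lambda^\top A^i(x^i,\cdot)$ is convex for all $x^i$ and all $\lambda\in(\mathcal K^i)^*$.
2. Each $\mathcal C^i(x^i)$ is bounded and contains a *Slater point*, that is, a point with $A^i\in-\operatorname{int}\mathcal K^i$.

Throughout, $\mathcal C^i$ and $\mathcal C^j$ are convex maps. Some results use one further property.

**Definition 2.2 (Transportable map).** A convex map is *transportable* if, for every $x^i$ and $y\in\mathcal C^i(x^i)$, there is a $C^1$ function $\hat y$ near $x^i$ with $\hat y(x^i)=y$ and $\hat y(\cdot)\in\mathcal C^i(\cdot)$.

Two families of transportable convex maps are of particular interest.

- *The smooth convex maps of [1].* These are compact sets with nonempty interior, given by convex $C^2$ inequalities satisfying LICQ. A constraint active at an interior point would have zero gradient there, so interior points are Slater points. The implicit function theorem, applied to the active constraints, gives $\hat y$.
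- *Rigid or affine motions of any convex body.* Let $\mathcal C^i=p(x^i)+T(x^i)\mathcal B$, where $\mathcal B$ is compact and convex with nonempty interior, $p,T$ are $C^2$, and $T$ is invertible. Take $\mathcal K^i=\{(ty,t):y\in\mathcal B,\ t\ge0\}$ and $A^i=-(T^{-1}(z^i-p),1)$, which is affine in $z^i$. Following a material point gives $\hat y$.

Write $z=(z^i,z^j)$, $A=(A^i,A^j)$, $\mathcal K=\mathcal K^i\times\mathcal K^j$, and $\mathcal C=\mathcal C^i\times\mathcal C^j$. The squared minimum distance and the collision-free set are

$$h(x)=\min_{z\in\mathcal C(x)}\|z^i-z^j\|^2,\qquad \Omega=\{x:h(x)>0\}.$$

The theorem of [1] can now be stated. Suppose both maps are smooth convex maps, and every constraint of one of them has a positive definite $z$-Hessian. Then $h$ is $C^1$ on $\Omega$, and the exact KKT solution determines $Dh$. If $\alpha>0$ and a measurable feedback satisfies

$$Dh(x)\,(f(x)+g(x)u)\ge-\alpha h(x)\quad\text{on }\Omega, \tag{3}$$

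then all Filippov solutions starting in $\Omega$ remain there.

### 2.2. Outline of the main results

We attach to the pair a controller state $w=(z,\lambda)$, called a *certificate*, and a bound $b(x,w)\le h(x)$. The convex program (8) chooses $u$ and $\dot w$. It has a *linear* form with finitely many constraints and a *full* form that is semi-infinite.

1. *(Strong safety, Theorems 5.1 and 5.5)* For any convex maps and either form, a locally bounded feasible feedback started with $b(x_0,w_0)>0$ gives $h(x(t))\ge e^{-\alpha t}b(x_0,w_0)$. On compact sets and finite horizons, fast enough sampling preserves this bound with any larger rate.

2. *(Feasibility, Theorems 5.2 and 5.3)* Suppose the maps are transportable. Use the full form, or use the linear form for a pair that is affine in $z$ or has a strongly convex member. Then the program is feasible for every $\alpha>\alpha_0$ if and only if open-loop inputs achieve every such rate.

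3. *(State feedback, Theorem 5.4)* For transportable maps with exact KKT solutions, the controller state can be dropped. This statement contains the theorem of [1].

## 3. Background

### 3.1. Discontinuous dynamical systems

Let $F$ be a locally bounded vector field on an open set. A *solution* of $\dot\xi=F(\xi)$ will mean a Krasovskii solution, that is, an absolutely continuous curve satisfying

$$\dot\xi(t)\in\operatorname{conv}\{\lim_m F(\xi_m):\xi_m\to\xi(t)\}\quad\text{for almost all }t. \tag{4}$$

Solutions exist locally, and a solution that stays in a compact subset of the domain can be continued [15, Ch. 2]. Every Filippov solution satisfies (4). A bound for all solutions therefore implies strong safety in the sense of [1].

### 3.2. Duality

Under Definition 2.1, the distance problem has a KKT solution at every state [16, §5.9].

We also use a special case of Sion's minimax theorem [17]. Let $P$ be compact and convex, let $N$ be convex, and let $\varphi$ be continuous and affine in each argument. Then $\sup_N\min_P\varphi=\min_P\sup_N\varphi$.

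## 4. Lower bounds on the minimum distance and their derivatives

### 4.1. Certificates for the minimum distance problem

The map $\mathcal C$ is locally bounded. Indeed, suppose $x_m\to x$ and $z_m\in\mathcal C(x_m)$ with $\|z_m\|\to\infty$. A Slater point $z^\circ$ at $x$ lies in $\mathcal C(x_m)$ for large $m$. The segments $[z^\circ,z_m]$ then accumulate on a ray in $\mathcal C(x)$, which is impossible.

A partition of unity thus gives a smooth $\varrho>0$ with $\|z\|_\infty<\varrho(x)$ on $\mathcal C(x)$. In a bounded workspace, $\varrho$ can be constant. From now on we measure $z$ in units of $\varrho(x)$, keeping the names $A$ and $\mathcal C$. This preserves all the properties above and gives

$$\mathcal C(x)\subset\operatorname{int}\mathcal Z,\quad \mathcal Z=[-1,1]^{2l},\qquad h(x)=\min_{z\in\mathcal C(x)}c(x,z),\quad c=\varrho(x)^2\|z^i-z^j\|^2 .$$

Let $\mathcal Z^*(x)$ be the set of minimizers, and let $L(x,z,\lambda)=c(x,z)+\lambda^\top A(x,z)$.

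A *certificate* is any $w=(z,\lambda)$ in $\mathcal W=\mathcal Z\times\mathcal K^*$. It need not satisfy primal feasibility, stationarity, or complementary slackness. We use one of two models of the Lagrangian:

$$\ell(x,w,y)=\begin{cases}L(x,z,\lambda)+\nabla_zL(x,z,\lambda)^\top(y-z)&\text{(linear model)},\\ L(x,y,\lambda)&\text{(full model)}.\end{cases}$$

**Definition 4.1 (Certified bound and rate).** A pair $(\nu,\gamma)$ is *admissible* at $w$ if $\gamma\ge1$ and $w+\nu/\gamma\in\mathcal W$. For a state velocity $v$ and a certificate velocity $\nu$, define

$$b(x,w)=\min_{y\in\mathcal Z}\ell(x,w,y),\qquad \Gamma(x,w;v,\nu,\gamma)=\min_{y\in\mathcal Z}\big[D_x\ell\,v+D_w\ell\,\nu+\gamma(\ell-b)\big]. \tag{5}$$

The admissible pairs form a closed convex set. The function $\Gamma$ is jointly continuous, and it is concave in $(v,\nu,\gamma)$.

**Lemma 4.2 (Properties of the certified bound).** *For either model:*

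1. *$b\le h$ on $\mathcal X\times\mathcal W$, with equality at KKT solutions.*
2. *For compact $\mathcal Q\subset\mathcal X$ and $\beta\in\mathbb R$, the set $\{(x,w)\in\mathcal Q\times\mathcal W:b\ge\beta\}$ is compact.*
3. *$b$ and $h$ are locally Lipschitz.*
4. *If $(\nu,\gamma)$ is admissible and $(x(t),w(t))=(x,w)+t(v,\nu)+o(t)$ as $t\downarrow0$, then*
$$b(x(t),w(t))\ge b(x,w)+t\,\Gamma(x,w;v,\nu,\gamma)-o(t). \tag{6}$$
*The error is uniform over compact sets of $(x,w,v,\nu,\gamma)$ if the error in the curve is uniform.*

*Proof.* See Appendix A. ∎

### 4.2. The best certified rate

Let $R(x,w;v)$ be the supremum of $\Gamma(x,w;v,\nu,\gamma)$ over admissible $(\nu,\gamma)$. We can compute $R$ when the model retains enough information about the regions.

**Assumption 4.3 (Tight model).** One of the following holds:

1. The full model is used.
2. The linear model is used, and $A$ is affine in $z$.
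3. The linear model is used, $\mathcal K^i$ is the orthant, and $\nabla^2_{z^i}A^i_k\succ0$ everywhere for all $k$ (or the same holds for $j$).

The first option is available for every pair of convex maps. The second covers polytopes and rigid convex bodies. The third covers the pairs in [1].

**Proposition 4.4 (Best certified rate).** *Let Assumption 4.3 hold, and let $w=(z,\lambda)\in\mathcal W$ satisfy $b(x,w)>0$. Then*

$$R(x,w;v)=\begin{cases}+\infty,&b(x,w)<h(x),\\ \displaystyle\min_{y\in\mathcal Z^*(x)}D_xL(x,y,\lambda)\,v,&b(x,w)=h(x).\end{cases} \tag{7}$$

*Proof.* See Appendix B. ∎

The first case says that a suboptimal certificate can always be improved, even though $b$ need not be concave in $w$. The second says that one optimal certificate accounts for all pairs of closest points.

**Proposition 4.5 (Derivative of the minimum distance).** *Let both maps be transportable and let $x\in\Omega$. Then $h'(x;v)$ exists and is concave and continuous in $v$. Under Assumption 4.3, it equals $R(x,w;v)$ for every certificate with $b(x,w)=h(x)$.*

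*Proof.* See Appendix C. ∎

## 5. Main result: Collision avoidance for convex maps

Let $\mathcal D=\{(x,w)\in\mathcal X\times\mathcal W:b(x,w)>0\}$ and $\alpha>0$. For a cost $J$ and $(x,w)\in\mathcal D$, consider

$$\begin{aligned}\min_{u,\nu,\gamma}\quad&J(x,u,\nu,\gamma)\\ \text{s.t.}\quad&u\in\mathcal U,\qquad(\nu,\gamma)\text{ admissible at }w,\\ &\Gamma\big(x,w;f(x)+g(x)u,\nu,\gamma\big)\ge-\alpha\,b(x,w).\end{aligned} \tag{8}$$

The feasible set is convex and has a closed graph over $\mathcal D$.

For the linear model, everything is explicit. Put $e=\nabla_zL$, $v=f+gu$, $\nu=(\nu_z,\nu_\lambda)$, and

$$\mathring e=(D_x\nabla_zL)\,v+\nabla_z^2L\,\nu_z+D_zA^\top\nu_\lambda ,$$

with all terms evaluated at $(x,z,\lambda)$. Then $b=L-e^\top z-\|e\|_1$, and the constraints besides $u\in\mathcal U$ are

$$\begin{gathered}\gamma\ge1,\qquad\|\nu_z+\gamma z\|_\infty\le\gamma,\qquad\nu_\lambda+\gamma\lambda\in\mathcal K^*,\\ D_xL\,v+A^\top\nu_\lambda-z^\top\mathring e+\gamma\|e\|_1-\|\mathring e+\gamma e\|_1\ge-\alpha b.\end{gathered} \tag{9}$$

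For inequality-defined regions, polyhedral $\mathcal U$, and convex quadratic $J$, this is a QP after adding $2l$ slack variables. No distance problem is solved once an initial certificate is available.

A feedback $(u,\nu,\gamma)$ on $\mathcal D$ defines the closed loop

$$\dot x=f(x)+g(x)u(x,w),\qquad\dot w=\nu(x,w). \tag{10}$$

To obtain an open domain, we evaluate the feedback at $(x,\Pi w)$, where $\Pi$ is the projection onto $\mathcal W$.

**Theorem 5.1 (Strong safety for convex maps).** *Let $\mathcal C^i,\mathcal C^j$ be any convex maps, and use either model. Let the feedback $(u,\nu,\gamma)$ be locally bounded and feasible for (8) on $\mathcal D$. Then every solution of (10) from $(x_0,w_0)\in\mathcal D$ satisfies $w(t)\in\mathcal W$ and*

$$h(x(t))\ge b(x(t),w(t))\ge e^{-\alpha t}\,b(x_0,w_0)>0. \tag{11}$$

*A maximal solution exists for all $t\ge0$ unless $x(t)$ leaves every compact subset of $\mathcal X$. If $w_0$ is a KKT solution, then $b(x_0,w_0)=h(x_0)$.*

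*Proof.* See Appendix D. ∎

Next, we determine which inputs the program allows. Let $\mathcal F_\alpha(x,w)$ be the set of $u$ that are feasible for (8) with some $(\nu,\gamma)$.

**Theorem 5.2 (Feasible inputs).** *Let Assumption 4.3 hold and let $(x,w)\in\mathcal D$. If $b(x,w)<h(x)$, then $\mathcal F_\alpha(x,w)=\mathcal U$. If $b(x,w)=h(x)$ and both maps are transportable, then*

$$\{u\in\mathcal U:h'(x;f+gu)>-\alpha h\}\subset\mathcal F_\alpha(x,w)\subset\{u\in\mathcal U:h'(x;f+gu)\ge-\alpha h\}. \tag{12}$$

*Proof.* By the definition of $R$, the inequality $R(x,w;f+gu)>-\alpha b$ is sufficient for $u\in\mathcal F_\alpha$, and the weak inequality is necessary. Apply Propositions 4.4 and 4.5. ∎

**Theorem 5.3 (Necessary and sufficient condition for feasibility).** *Let both maps be transportable, let Assumption 4.3 hold, and let $\alpha_0\ge0$. The following are equivalent.*

- *(a) For every $\alpha>\alpha_0$ and $x_0\in\Omega$, some measurable open-loop input gives a trajectory from $x_0$ with $h(x(t))\ge e^{-\alpha t}h(x_0)$ for all small $t\ge0$.*
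- *(b) For every $x\in\Omega$, some $u\in\mathcal U$ satisfies $h'(x;f+gu)\ge-\alpha_0h(x)$.*
- *(c) For every $\alpha>\alpha_0$, the program (8) is feasible on all of $\mathcal D$.*

*Suppose these hold and $\alpha>\alpha_0$. Let*

$$J=\|u-u^{nom}(x)\|_\Phi^2+\epsilon(\|\nu\|^2+\gamma^2),$$

*where $u^{nom}$ is continuous, $\Phi\succ0$, and $\epsilon>0$. Then the minimizer of (8) is unique and continuous on $\mathcal D$, so Theorem 5.1 applies to it.*

*Proof.* See Appendix E. ∎

For the pairs in [1], condition (b) is exactly the feasibility of (3) at rate $\alpha_0$. The next theorem recovers the result of [1] without any increase in the rate.

**Theorem 5.4 (State feedback).** *Let both maps be transportable, and use either model. For each $x\in\Omega$, choose any KKT solution $w(x)$. Let $u_{fb}:\mathcal X\to\mathcal U$, and suppose $(u_{fb}(x),\nu(x),\gamma(x))$ is feasible for (8) at $(x,w(x))$ for all $x\in\Omega$, with $\nu,\gamma$ locally bounded on $\Omega$. Then every solution of $\dot x=f+gu_{fb}$ from $x_0\in\Omega$ satisfies $h(x(t))\ge e^{-\alpha t}h(x_0)$.*

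*For the pairs in [1], every feedback satisfying (3) meets this hypothesis.*

*Proof.* See Appendix F. ∎

Finally, the guarantee survives a zero-order hold on the input and Euler steps on the certificate.

**Theorem 5.5 (Sampled implementation).** *Take a feedback as in Theorem 5.1, and let $\alpha'>\alpha$. At each sampling time $t_m$, evaluate the feedback, hold $u$, and set $w(t)=w(t_m)+(t-t_m)\nu$. Write $b(t)=b(x(t),w(t))$.*

*For every compact $\mathcal Q\subset\mathcal X$ and $\beta>0$, there is $\tau>0$ with the following property. If $(x(t_m),w(t_m))\in\mathcal Q\times\mathcal W$ and $b(t_m)\ge\beta$, then on $[t_m,t_m+\tau]$,*

$$w(t)\in\mathcal W,\qquad h(x(t))\ge b(t)\ge e^{-\alpha'(t-t_m)}b(t_m).$$

*In particular, for an initial state in $\mathcal D$ and a horizon $T$, the period $\tau$ associated with $\beta=e^{-\alpha'T}b(0)$ gives $h(x(t))\ge e^{-\alpha't}b(0)$ on $[0,T]$, as long as the sampled states lie in $\mathcal Q$.*

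*Proof.* See Appendix G. ∎

**Remark 5.6 (Multiple collision pairs).** Give each pair its own $(w,\nu,\gamma)$, so that the pairs are coupled only through $u$. The same proofs apply, with (a) and (b) required for all pairs under a common input.

**Remark 5.7 (State-dependent clearance).** Subtracting a $C^2$ function $\psi(x)\ge0$ from $c$ replaces $h$ by $h-\psi$. Theorems 5.1–5.3 and 5.5 remain valid with $\Omega=\{h>\psi\}$. Their proofs use only the smoothness of $c$, its $z$-Hessian, and the inequality $c\le0$ at $z^i=z^j$.

Combining this remark with the energy-based barriers of [18] removes the feasibility hypothesis for fully actuated integrator chains.

**Corollary 5.8 (Any relative degree with bounded inputs).** *Let the maps be transportable and depend only on a configuration $q$, and let Assumption 4.3 hold. Suppose $q^{(k)}=u$ with $k\ge2$, $0\in\operatorname{int}\mathcal U$, and $\sqrt h$ is bounded and Lipschitz in $q$. Then, for every $\alpha>0$, there is a positive definite quadratic form $\psi$ in $\eta=(\dot q,\dots,q^{(k-1)})$ such that (8) with clearance $\psi$ is feasible on its whole domain. The set $\{h>\psi\}$ contains every collision-free state at rest.*

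*Proof.* Let $\Lambda>0$ be a Lipschitz constant of $d=\sqrt h$. Choose a linear law $u=K\eta$ that stabilizes $\eta$. Choose a positive definite quadratic form $V\ge\|\dot q\|^2$ and $\mu\in(0,\alpha)$ such that $\dot V\le-2\mu V$ under this law. Put $\psi=\theta^2V$ with $\theta\ge\Lambda/\mu$.

On $\{h>\psi\}$ we have $V\le\theta^{-2}\sup h$, so $K\eta\in\mathcal U$ there when $\theta$ is large. With this input, $|\dot d|\le\mu\sqrt\psi$, and

$$\tfrac{d}{dt}(h-\psi)\ge-2\mu\sqrt\psi\,(d-\sqrt\psi)\ge-\mu(h-\psi).$$

Thus (b) holds for $h-\psi$ with $\alpha_0=\mu$. ∎

## 6. Results

This section gives analytical examples; we report no simulations. Throughout, $d=\sqrt h$.

### 6.1. Example 1: Failure of the one-constraint CBF-QP

*Without strong convexity.* A square of side 2 has center $(0,p)$, $p>0$, and angle $|\theta|<\pi/4$. The obstacle is $[-2,2]\times[-1,0]$. Both satisfy LICQ, and $d=p-\cos\theta-|\sin\theta|$ on $\Omega$.

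Let $(\dot p,\dot\theta)=u\in[-1,1]^2$ and $\alpha=2$. For $\theta\ne0$, constraint (3) reads $u_1-au_2\ge-d$, where $a=\operatorname{sgn}(\theta)(\cos\theta-|\sin\theta|)$. For $0<d<1$, the feasible input closest to $u^{nom}=(-1,0)$ is

$$u^*=(-1,0)+\frac{1-d}{1+a^2}\,(1,-a).$$

Its two limits as $\theta\to0^\pm$ average to $(-(1+d)/2,\,0)$. Hence $\theta\equiv0$, $\dot d=-(1+d)/2$ is a Filippov solution, whatever input is assigned at $\theta=0$. Starting from $d=1/2$, it collides at $t=2\ln(3/2)$. In contrast, $u=0$ verifies (b) with $\alpha_0=0$, so Theorem 5.3 gives a continuous, safe QP feedback.

*With inexact multipliers.* Two unit discs move on a line, with $\dot x^i=u^i$, $\dot x^j=u^j$, inputs in $[-1,1]$, and $d=x^i-x^j-2$. If the multiplier of Robot $i$ is too large by a factor $1+\delta$, the constraint of [1] becomes $(1+\delta)u^i-u^j\ge-\alpha d/2$. It allows $u^i=1/(1+\delta)$ and $u^j=1$, which collide in finite time for every $\delta>0$.

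### 6.2. Example 2: Transportability cannot be dropped from Theorem 5.3

Let $(p,\theta)\in(-1,1)^2$. Define the robot by the two strongly convex constraints $\|z^i-(p,0)\|^2\le(1\pm\theta)^2$, and let the obstacle be the unit disc centered at $(-2,0)$. Then $d=p+|\theta|$ on $\Omega$.

With $\dot p=-1/2$ and $\dot\theta=u\in[-1,1]$, condition (b) holds for $\alpha_0=0$. At $\theta=0$, take the KKT solution whose two robot multipliers are equal. Then $D_xL=(2d,0)$, and (7) gives $R=-d$ for every input. The program is therefore infeasible there whenever $d<1/\alpha$.

### 6.3. Example 3: Linear constraints cannot always be exact

A cylinder of radius 1 has the center of its base at height $p$ above a large box. Its axis is $(\theta_1,\theta_2,\sqrt{1-\|\theta\|^2})$, so $d=p-\|\theta\|$ on $\Omega$. Let $(\dot p,\dot\theta_1,\dot\theta_2)=u\in[-1,1]^3$.

At $\theta=0$ with $\alpha d<2$, the only closed set between the two sides of (12) is

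$$\{u\in[-1,1]^3:u_1\ge\|(u_2,u_3)\|-\alpha d/2\}.$$

This set is not a polyhedron. Since projections of polyhedra are polyhedra, no QP with finitely many linear constraints satisfies (12) here. Describing the cylinder with a second-order cone makes $A$ affine in $z$, and (9) then does satisfy (12).

## 7. Conclusion

We extended the safety theorem of [1] to all convex maps of Definition 2.1, with inexact KKT solutions and with sampled inputs. For transportable maps and a tight model, the program is feasible whenever any controller achieves a smaller decay rate. The cost is a larger program than in [1], and for general nonlinear constraints without strong convexity the feasibility result uses the semi-infinite form. With inexact certificates, we do not claim feasibility at the limiting rate $\alpha=\alpha_0$.

## Appendix A. Proof of Lemma 4.2

*Part 1.* Convexity gives $\ell(x,w,y)\le L(x,y,\lambda)$ for $w\in\mathcal W$. For $y\in\mathcal Z^*(x)$, it follows that $b\le L(x,y,\lambda)\le c(x,y)=h$. At a KKT solution, $\nabla_zL=0$ and $L=h$, so $\ell\ge h$ on $\mathcal Z$ for both models.

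*Part 2.* A finite covering of $\mathcal Q$ gives $\sigma>0$ with the following property. Each $x\in\mathcal Q$ has a point $z^\circ\in\mathcal C(x)$ such that the closed ball of radius $\sigma$ around $A(x,z^\circ)$ lies in $-\mathcal K$. Then

$$b(x,w)\le L(x,z^\circ,\lambda)\le\max_{\mathcal Q\times\mathcal Z}c-\sigma\|\lambda\|.$$

The set is therefore bounded, and it is closed because $b$ is continuous.

*Part 3.* The derivative of $\ell$ in $(x,w)$ is continuous in $(x,w,y)$, and $\mathcal Z$ is compact. Hence $b$ is locally Lipschitz. By Parts 1 and 2, $h$ is locally the maximum of $b(\cdot,w)$ over a fixed compact set of certificates, so it is locally Lipschitz too.

*Part 4.* For $0\le t\le1/\gamma$ and $y\in\mathcal Z$, definition (5) gives

$$\ell+t(D_x\ell\,v+D_w\ell\,\nu)\ge b+t\Gamma+(1-t\gamma)(\ell-b)\ge b+t\Gamma .$$

The left side differs from $\ell(x(t),w(t),y)$ by $o(t)$. This error is uniform in $y$ and over compact sets of data, because the derivative of $\ell$ is uniformly continuous on compact sets. Minimizing over $y$ proves (6). ∎

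## Appendix B. Proof of Proposition 4.4

### B.1. Upper bound at an optimal certificate

Let $b(x,w)=h(x)$ and $y\in\mathcal Z^*(x)$. Then

$$h=b\le\min_{\mathcal Z}L(x,\cdot,\lambda)\le L(x,y,\lambda)\le c(x,y)=h.$$

Equality holds throughout, and $y$ is interior to $\mathcal Z$. Therefore

$$\lambda^\top A(x,y)=0,\qquad\nabla_zL(x,y,\lambda)=0. \tag{13}$$

For admissible $(\nu,\gamma)$, write $\nu_\lambda=\gamma(\lambda'-\lambda)$ with $\lambda'\in\mathcal K^*$. Then $\nu_\lambda^\top A(x,y)\le0$. For $0\le t\le1/\gamma$ we have $w+t\nu\in\mathcal W$, so

$$b(x+tv,w+t\nu)\le L(x+tv,y,\lambda+t\nu_\lambda)\le h+tD_xL(x,y,\lambda)v+o(t).$$

Comparison with (6) gives $R\le D_xL(x,y,\lambda)v$ for every $y\in\mathcal Z^*(x)$.

### B.2. A finite rate forces optimality

Suppose $R<\infty$. We show that $b=h$ and that $R=D_xL(x,\bar y,\lambda)v$ for some $\bar y\in\mathcal Z^*(x)$. Together with B.1, this proves (7).

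The minimum defining $\Gamma$ equals the minimum of the corresponding integral over probability measures on $\mathcal Z$. These measures form a weak-* compact convex set. Write $\nu=\gamma(w'-w)$ with $w'\in\mathcal W$. Sion's theorem, applied in the variables $(\nu,\gamma)$, gives a probability measure $\pi$ such that

$$R=\int D_x\ell\,v\,d\pi+\sup_{\gamma\ge1,\ w'\in\mathcal W}\ \gamma\int\big[D_w\ell\,(w'-w)+\ell-b\big]\,d\pi .$$

Since $R$ is finite, the last integral is nonpositive for every $w'$. At $w'=w$ it is nonnegative, because $\ell\ge b$. Hence

$$\int\ell\,d\pi=b,\qquad\int D_w\ell\,(w'-w)\,d\pi\le0\ \ \forall w'\in\mathcal W,\qquad R=\int D_x\ell\,v\,d\pi. \tag{14}$$

Put $\bar y=\int y\,d\pi\in\mathcal Z$ and $\bar A=\int\nabla_\lambda\ell\,d\pi$. Varying $\lambda'$ over the cone $\mathcal K^*$ in (14) gives

$$\bar A\in-\mathcal K,\qquad\lambda^\top\bar A=0. \tag{15}$$

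*Full model.* Here $\bar A=\int A(x,y)\,d\pi$. Jensen's inequality gives $\lambda'^\top A(x,\bar y)\le\lambda'^\top\bar A\le0$ for all $\lambda'\in\mathcal K^*$, so $\bar y\in\mathcal C(x)$. By (14) and (15),

$$b=\int c\,d\pi\ge c(x,\bar y)\ge h\ge b.$$

Thus $b=h$ and $\bar y\in\mathcal Z^*(x)$, and (13) gives $L(x,\bar y,\lambda)=b$. The function

$$x'\mapsto\int L(x',y,\lambda)\,d\pi(y)-L(x',\bar y,\lambda)$$

is nonnegative on the open set $\mathcal X$ by Jensen's inequality, and it vanishes at $x$. Its derivative at $x$ is therefore zero. By (14), $R=D_xL(x,\bar y,\lambda)v$.

*Linear model.* Now $\ell$ is affine in $y$, so each integral in (14) is a value at $\bar y$. Put $s=\bar y-z$. Since $D_z\ell=s^\top\nabla_z^2L(x,z,\lambda)$ at $y=\bar y$, the choice $w'=(\bar y,\lambda)$ gives

$$s^\top\nabla_z^2L(x,z,\lambda)\,s\le0.$$

The cost and the two constraint terms each contribute a nonnegative amount to this form, so all three contributions vanish. In particular, $s^i=s^j$.

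In case 3 of Assumption 4.3 we have $\lambda^i\ne0$. Otherwise, the point $y=(y^j,y^j)$ with $y^j\in\mathcal C^j$ would give $b\le L(x,y,\lambda)\le0$. The Hessian of $\lambda^{i\top}A^i$ is thus positive definite in $z^i$. Hence $\nabla_z^2L\succ0$ and $s=0$.

In both cases 2 and 3, then, $c$ and $A$ agree at $\bar y$ with their linearizations at $z$. So $\bar A=A(x,\bar y)$, and (15) gives $\bar y\in\mathcal C(x)$. Moreover,

$$b=\ell(x,w,\bar y)=L(x,\bar y,\lambda)=c(x,\bar y)\ge h\ge b.$$

Thus $b=h$ and $\bar y\in\mathcal Z^*(x)$. Finally, the function $x'\mapsto L(x',\bar y,\lambda)-\ell(x',w,\bar y)$ is nonnegative and vanishes at $x$. Its derivative at $x$ is zero, so $R=D_xL(x,\bar y,\lambda)v$. ∎

## Appendix C. Proof of Proposition 4.5

Let Assumption 4.3 hold and let $b(x,w)=h(x)$. For admissible $(\nu,\gamma)$ and $0\le t\le1/\gamma$, we have $h(x+tv)\ge b(x+tv,w+t\nu)$. By (6),

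$$\liminf_{t\downarrow0}\frac{h(x+tv)-h(x)}{t}\ge R(x,w;v).$$

For the reverse inequality, fix $y\in\mathcal Z^*(x)$ and a $C^1$ selection $\hat y$ of $\mathcal C$ through $y$. The function $x'\mapsto\lambda^\top A(x',\hat y(x'))$ is nonpositive and vanishes at $x$, so its derivative there is zero. Using (13), the derivative of $x'\mapsto c(x',\hat y(x'))$ at $x$ is therefore $D_xL(x,y,\lambda)$. This function bounds $h$ from above and equals $h$ at $x$. Hence

$$\limsup_{t\downarrow0}\frac{h(x+tv)-h(x)}{t}\le D_xL(x,y,\lambda)v.$$

Minimizing over $y$ and using (7) gives $h'(x;v)=R(x,w;v)$.

The full model and a KKT solution are always available. So $h'(x;\cdot)$ exists for every transportable pair, and (7) expresses it as the minimum of a compact family of linear functions. ∎

## Appendix D. Proof of Theorem 5.1

The feedback is locally bounded, and the feasible set of (8) has a closed graph. Thus every limit of closed-loop velocities at $(x,w)$ has the form $(f+gu,\nu)$ for a triple $(u,\nu,\gamma)$ feasible at $(x,\Pi w)$. By convexity of the feasible set, the same holds for every velocity allowed by (4).

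For almost all $t$, it follows that $\dot w=\gamma(w'-\Pi w)$ with $w'\in\mathcal W$. The projection inequality gives

$$\tfrac{d}{dt}\tfrac12\operatorname{dist}(w,\mathcal W)^2=\gamma\,(w-\Pi w)^\top(w'-\Pi w)\le0.$$

Hence $w(t)\in\mathcal W$.

The function $t\mapsto b(x(t),w(t))$ is absolutely continuous. By (6) and feasibility, $\dot b\ge-\alpha b$ almost everywhere. Thus $e^{\alpha t}b$ is nondecreasing, and Lemma 4.2(1) gives (11).

Suppose $x(t)$ stays in a compact set on a bounded time interval. By (11) and Lemma 4.2(2), $(x(t),w(t))$ stays in a compact subset of $\mathcal D$. The solution can then be continued. ∎

## Appendix E. Proof of Theorem 5.3

*(a) implies (b).* A trajectory from (a) satisfies $x(t)=x_0+t(f(x_0)+g(x_0)\bar u_t)+o(t)$, where $\bar u_t\in\mathcal U$ is the mean input on $[0,t]$. Let $u$ be a limit point of $\bar u_t$ as $t\downarrow0$. Since $h$ is locally Lipschitz and directionally differentiable, $h'(x_0;f+gu)\ge-\alpha h(x_0)$. Now let $\alpha\downarrow\alpha_0$, using compactness of $\mathcal U$ and continuity of $h'(x_0;\cdot)$.

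*(c) implies (b).* Apply the right inclusion in (12) at a KKT solution, and let $\alpha\downarrow\alpha_0$ in the same way.

*(b) implies (c).* Let $(x,w)\in\mathcal D$, and take $u$ from (b). If $b<h$, then $R=\infty$. If $b=h$, then $R=h'(x;f+gu)>-\alpha b$. In both cases there is a *strictly feasible* triple, meaning a feasible one with $\Gamma>-\alpha b$.

*Continuity under (b).* The cost is strictly convex and coercive, so the minimizer exists and is unique. Let $(x_m,w_m)\to(x,w)$ in $\mathcal D$, with minimizers $k_m$ and $k$. Let $k^\circ$ be strictly feasible at $(x,w)$.

For $\theta\in(0,1]$, the triple $(u,\nu,\gamma)=(1-\theta)k+\theta k^\circ$ is strictly feasible at $(x,w)$, by concavity of $\Gamma$. The pair $(\nu+\gamma(w-w_m),\gamma)$ is admissible at $w_m$. By continuity, this pair together with $u$ is feasible at $(x_m,w_m)$ for large $m$. Letting $m\to\infty$ and then $\theta\downarrow0$ gives

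$$\limsup_m J(x_m,k_m)\le J(x,k).$$

Thus $(k_m)$ is bounded, and each of its limit points is feasible and optimal at $(x,w)$. By uniqueness, $k_m\to k$.

*(b) implies (a).* Start this continuous feedback at $x_0$ with a KKT solution. Peano's theorem gives a classical solution, and (11) gives the required bound. ∎

## Appendix F. Proof of Theorem 5.4

Let $x_m\to x\in\Omega$, and suppose the closed-loop velocities at $x_m$ converge to $v$. By Lemma 4.2(2) and local boundedness, a subsequence of $(w,\nu,\gamma)(x_m)$ converges. The limit is admissible and satisfies $b(x,w)=h(x)$ and $\Gamma(x,w;v,\nu,\gamma)\ge-\alpha h(x)$. By (6) and $b\le h$,

$$h'(x;v)\ge-\alpha h(x).$$

Since $h'(x;\cdot)$ is concave, this inequality holds for every velocity allowed by (4). Hence $e^{\alpha t}h(x(t))$ is nondecreasing while $x(t)\in\Omega$. Continuity of $h$ then rules out a first exit from $\Omega$.

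For the last assertion, take a pair as in [1] and use the linear model. At a KKT solution with $x\in\Omega$, we have $e=0$, and Appendix B.2 shows that $\nabla_z^2L\succ0$. So $\mathcal Z^*(x)=\{z\}$, and Propositions 4.4 and 4.5 give $Dh=D_xL$. For $v=f+gu_{fb}$, set

$$\nu_\lambda=0,\qquad\nu_z=-(\nabla_z^2L)^{-1}(D_x\nabla_zL)\,v,\qquad\gamma=\max\Big\{1,\frac{\|\nu_z\|_\infty}{1-\|z\|_\infty}\Big\}.$$

This choice is admissible and gives $\mathring e=0$, so the last inequality in (9) is exactly (3). The KKT solutions over a compact subset of $\Omega$ form a compact set, on which $\nabla_z^2L\succ0$ and $\|z\|_\infty<1$. Hence $\nu$ and $\gamma$ are locally bounded. ∎

## Appendix G. Proof of Theorem 5.5

The possible initial states form a compact subset of $\mathcal D$ by Lemma 4.2(2), so the feedback is bounded on them. Put $s=t-t_m$. For small $s$, uniformly over these states, every held trajectory exists and satisfies

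$$x(t)=x(t_m)+s\,(f+gu)+o(s).$$

Also $s\le1/\gamma$ for uniformly small $s$, so $w(t)\in\mathcal W$. The uniform form of (6) gives $b(t)\ge(1-\alpha s)b(t_m)-o(s)$. Since $b(t_m)$ is bounded and at least $\beta$,

$$b(t)-e^{-\alpha's}b(t_m)\ge(\alpha'-\alpha)\beta s-o(s).$$

The right side is nonnegative on a uniform interval $[0,\tau]$. The last assertion follows by induction over the sampling times. ∎
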